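\documentclass[a4paper,10pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\setlist[enumerate]{label={\rm(\roman*)}}
\def\eqd{\stackrel{d}{=}}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\X{\mathbb X}
\def\N{\mathcal N}
\def\A{\mathcal A}
\def\e{\mathrm e}
\def\ii{\mathrm i}
\def\dd{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Infinite divisibility and fractional sample sizes\\ in Gaussian linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In linear regression with Gaussian design, the statistic $\X'Y$ has a multivariate variance-gamma law, which makes sense for every real sample size $n>0$. We ask which other quadratic statistics can be adjoined to $\X'Y$ without losing this property, the parameters of the model being fixed. For $p\ge2$ predictors and an arbitrary quadratic statistic $Q$, we show that the set of real $n$ for which the law of $(\X'Y,Q)$ exists is $(0,\infty)$, $[1-1/p,\infty)$ or $[1,\infty)$, and we determine when each case occurs. We then extend the Griffiths--Bapat criterion for infinite divisibility from the diagonal of a Wishart matrix to every set of entries in which no off-diagonal entry is isolated. We also find the exact set of sample sizes for the off-diagonal part of the matrix. The results are illustrated for a KMS covariance and approximately sparse coefficients.

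\medskip
{\small
\noindent{\em MSC}: 60E07, 62H10, 62J05

\noindent{\em Keywords:} linear regression, variance-gamma distribution, infinite divisibility, Wishart distribution, Gindikin set}
\end{abstract}

\section{Introduction}

We work with the linear regression model
\begin{equation}\label{model}
Y=\X\beta+\varepsilon,
\end{equation}
in which $Y=(y_1,\dots,y_n)'$ is the outcome, the design $\X=(X_1,\dots,X_n)'$ has independent rows with $X_i\eqd\N_p(0,\Sigma)$, and $\varepsilon\eqd\N_n(0,\sigma^2I_n)$ is independent of $\X$. The vector $\beta$, the variance $\sigma^2>0$ and the positive definite matrix $\Sigma$ are arbitrary but fixed. Let $\Gamma$ be the covariance matrix of $\xi=(\xi_0,\dots,\xi_p)':=(y_1,X_1')'$. Every positive definite $\Gamma$ arises in this way, so any coordinate of $\xi$ may be given the role of the outcome. The sums of squares and products form the Wishart matrix
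\[
S=(S_{jk})_{j,k=0}^p=\begin{pmatrix}Y'Y&Y'\X\\ \X'Y&\X'\X\end{pmatrix}.
\]

\citet{JL} derive the asymptotic normality of $\|\X'Y\|_2^2$ from the fact that $\X'Y$ is a variance-gamma vector, that is, a normal variance-mean mixture with a $\chi^2_n$ mixing variable. In this representation $n$ need not be an integer. In particular, $\X'Y$ is infinitely divisible, whereas $S$ is not. This paper asks how far $\X'Y$ can be enlarged before infinite divisibility is lost, and which fractional sample sizes survive when it is. The answer also shows how far the variance-gamma approach can be carried to other statistics.

By a \emph{quadratic statistic} we mean a vector $T=(\tr A_1S,\dots,\tr A_mS)$ with real symmetric $A_k$. Its characteristic function may be viewed as the function
\begin{equation}\label{cf}
\varphi_n(A)=\det(I-2\ii\Gamma A)^{-n/2},\qquad A\in L:=\operatorname{span}(A_1,\dots,A_m).
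\end{equation}
We call a real number $n>0$ \emph{admissible} if \eqref{cf} is a characteristic function on $L$, and write $\A(T)$ for the set of admissible numbers. This set contains $\mathbb N=\{1,2,\dots\}$, and it can only shrink when $L$ grows. The statistic $T$ is infinitely divisible if and only if $\A(T)=(0,\infty)$.

Two cases are classical. For the whole matrix, \citet{Levy} showed that infinite divisibility fails, and \citet{Gindikin} proved that
\begin{equation}\label{gindikin}
\A(S)=\mathbb N\cup(p,\infty);
\end{equation}
see \citet{Mayerhofer} for singular $\Gamma$. For the diagonal, \citet{Griffiths} and \citet{Bapat} proved that $(S_{cc})_{c\in N}$ is infinitely divisible if and only if
\begin{equation}\label{GB}
\Delta\,(\Gamma_N)^{-1}\Delta\ \text{ has no positive off-diagonal entry for some }\Delta=\operatorname{diag}(\pm1),
\end{equation}
where $\Gamma_N=(\Gamma_{jk})_{j,k\in N}$. \citet{EK} related this condition to Green functions. On a single product of normal variables see \citet{FGS} and \citet{GNP}, and on two-dimensional statistics see \citet{Shanbhag} and \citet{BPR}. When $\Gamma^{-1}\in L$, admissibility amounts to complete monotonicity of a negative power of a homogeneous polynomial, a problem studied by \citet{SS}. In that setting \citet{Wei} recently proved that arbitrarily small exponents occur only for products of linear forms. We are not aware of a description, for a given $\Gamma$, of the infinitely divisible extensions of $\X'Y$, or of an analogue of \eqref{GB} for general sets of entries.

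We compute $\A(\X'Y,Q)$ for every quadratic statistic $Q$. Up to scaling and linear functions of $\X'Y$, exactly a one-parameter family of statistics $Q$ preserves infinite divisibility. A second family has the non-integer threshold $1-1/p$, and all other $Q$ have threshold $1$. We then extend \eqref{GB} to sets containing off-diagonal entries. Both results rest on one device. The decomposition of \citet{Bartlett} removes a complete row of $S$ and lowers $n$ by one. We show that it can be exploited even when $Y'Y$ is not part of the statistic, because conditioning on a small value of $\X'Y$ forces $Y'Y$ to be small.

Below, $\eqd$ denotes equality in distribution, and $\chi^2_r$ is a gamma variable with shape $r/2$ and rate $1/2$, with $\chi_0^2=0$. Powers and logarithms of determinants are the continuous branches equal to $1$ and $0$, respectively, at the origin. For an index set $J$, $x_J$ is a subvector and $V_J$ a principal submatrix. Symmetric matrices are identified with quadratic forms in $(y,x)\in\R\times\R^p$.

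Section~\ref{sec:main} states the results. Section~\ref{sec:vg} develops the conditioning argument, and Section~\ref{sec:aux} contains three lemmas, from which the theorems are deduced in Section~\ref{sec:proofs}. Section~\ref{sec:example} treats the approximately sparse model of \citet{JL}. One computation is deferred to Appendix~\ref{app}.

\section{Main results}\label{sec:main}

Put
\begin{equation}\label{notation}
\tau^2:=\beta'\Sigma\beta+\sigma^2,\quad \gamma:=\tau^{-2}\Sigma\beta,\quad
V:=\Sigma-\tau^2\gamma\gamma',\quad \Omega:=V^{-1}=\Sigma^{-1}+\sigma^{-2}\beta\beta'.
\end{equation}
Thus $y_1$ has variance $\tau^2$, and the law of $X_1$ given $y_1$ is $\N_p(\gamma y_1,V)$. Linear functions of $\X'Y$ add nothing to $\X'Y$, so it suffices to adjoin statistics of the form
\[
Q_{B,b}:=\tr(B\,\X'\X)+b\,Y'Y,
\]
where $B$ is a symmetric $p\times p$ matrix and $b\in\R$.

\begin{Theorem}\label{th:1}
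Assume the model \eqref{model} with $p\ge2$. Then
\begin{equation}\label{trichotomy}
\A(\X'Y,Q_{B,b})=
\begin{cases}
(0,\infty)&\text{if $B=a\Omega$ with $ab\le0$},\\
[1-1/p,\infty)&\text{if $B=a\Omega$ with $ab>0$},\\
[1,\infty)&\text{if $B$ is not a multiple of $\Omega$}.
\end{cases}
\end{equation}
If $(B_1,b_1)$ and $(B_2,b_2)$ are linearly independent, then no $n<1$ is admissible for $(\X'Y,Q_{B_1,b_1},Q_{B_2,b_2})$.
\end{Theorem}

The theorem thus determines $\A(T)\cap(0,1)$ for every quadratic statistic $T$ containing $\X'Y$.

\begin{remark}
In the first case the variance-gamma representation itself extends:
\begin{equation}\label{repr}
(\X'Y,\ Q_{a\Omega,b})\eqd\Big(W\gamma+\sqrt W\,U,\ \ (b+a\sigma^{-2})W+2\sqrt{-abW}\,U_0+a\chi^2_{n(p-1)}\Big),
\end{equation}
where $W\eqd\tau^2\chi^2_n$, $U\eqd\N_p(0,V)$, $U_0\eqd\N(0,1)$ and $\chi^2_{n(p-1)}$ are independent. The second case includes the log-likelihood of the sample at the true parameters, since $\tr(\Gamma^{-1}S)=Q_{\Omega,\sigma^{-2}}-2\sigma^{-2}\beta'\X'Y$. For this particular statistic the failure of infinite divisibility also follows from \citet{Wei}.
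\end{remark}

The second result concerns arbitrary sets of entries of $S$. Let $E$ be a nonempty set of unordered pairs $\{j,k\}$, $0\le j,k\le p$, and put $S_E:=(S_{jk})_{\{j,k\}\in E}$. We regard $E$ as the edge set of a graph whose loops are the diagonal entries, and ignore unused indices. An entry is \emph{isolated} if it shares no index with another entry of $E$. A connected component is a \emph{star} if it has at least two edges and some index $c$, its \emph{centre}, belongs to all of them. A loop at $c$ is allowed. The other indices of a star are its \emph{leaves}. Consider the following conditions.
\begin{itemize}
\item[(A)] Every component with at least two edges is a star.
\item[(B)] If a star has centre $c$ and leaf $j$, and $k$ belongs to another component, then $\Cov(\xi_j,\xi_k\mid\xi_c)=0$, that is, $\Gamma_{jk}\Gamma_{cc}=\Gamma_{jc}\Gamma_{ck}$.
\end{itemize}

\begin{Theorem}\label{th:2}
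Let $\Gamma$ be any positive definite matrix.
\begin{enumerate}
\item If {\rm(A)} or {\rm(B)} fails, then no $n<1$ is admissible for $S_E$.
\item Let {\rm(A)} and {\rm(B)} hold, and obtain $E^*$ from $E$ by replacing each star with the loop at its centre. Then $S_E$ is infinitely divisible if and only if $S_{E^*}$ is.
\item Suppose that no off-diagonal entry of $E$ is isolated. Then $S_E$ is infinitely divisible if and only if {\rm(A)}, {\rm(B)} and \eqref{GB} hold, where $N$ consists of the centres of the stars and the indices of the isolated loops.
\end{enumerate}
\end{Theorem}

Each row of $S$ is infinitely divisible (see Section~\ref{sec:vg}), so part (i) gives the following dichotomy.

\begin{Corollary}\label{cor:row}
Suppose either that $E$ is connected, or that two entries of $E$ share an index and $\Cov(\xi_j,\xi_k\mid\xi_c)\ne0$ for all distinct $j,k,c$. If all entries of $E$ lie in one row of $S$, then $\A(S_E)=(0,\infty)$. Otherwise $\A(S_E)\subset[1,\infty)$.
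\end{Corollary}

\begin{remark}
For general $E$, parts (i) and (ii) reduce the problem to sets in which every entry is isolated. We give no criterion for such sets when they contain off-diagonal entries. They include the pair $(S_{12},S_{34})$ singled out by \citet{Shanbhag}.
\end{remark}

The method also gives information on sample sizes above $1$.

\begin{Theorem}\label{th:3}
Let $p\ge2$ and $T=(Q_{B_1,0},\dots,Q_{B_m,0})$, where the $B_k$ are not all zero and $u'B_1u=\dots=u'B_mu=0$ for some $u\ne0$. Let $\A_V(T)$ be the admissible set of $T$ when $\Sigma$ is replaced by $V$. Then
\[
\A(\X'Y,T)=\A(Y'Y,\X'Y,T)=\{1\}\cup\big(1+\A_V(T)\big).
\]
\end{Theorem}

\begin{Corollary}\label{cor:off}
If $E$ contains all off-diagonal entries of $S$ and omits at least one diagonal entry, then $\A(S_E)=\mathbb N\cup(p-1,\infty)$ for every positive definite $\Gamma$.
\end{Corollary}

Thus deleting one diagonal entry lowers the threshold in \eqref{gindikin} by exactly one, and deleting the others has no further effect.

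\section{Properties of the variance-gamma vector}\label{sec:vg}

Fix a real $n>0$. Let $W\eqd\tau^2\chi^2_n$ and $U\eqd\N_p(0,V)$ be independent, and set
\[
G:=\sqrt W\gamma+U,\qquad Z:=\sqrt W\,G=W\gamma+\sqrt W\,U.
\]
For integer $n$, the identity $\X'Y\eqd Z$ is Proposition~3.1(iii) of \citet{JL}. We write $A=[b,t,B]$ for the form $by^2+y\,t'x+x'Bx$, and put
\[
\Phi(A):=bW+t'Z+G'BG,\qquad D(B):=\det(I-2\ii VB).
\]
The first proposition is Bartlett's decomposition, written so that it remains valid for $n<1$.

\begin{Proposition}\label{pr:bartlett}
For every real $n>0$ and every $A=[b,t,B]$,
\begin{equation}\label{bartlett}
\varphi_n(A)=D(B)^{(1-n)/2}\,\E\e^{\ii\Phi(A)}.
\end{equation}
\end{Proposition}

\begin{proof}
The variable $\Phi(A)$ is a homogeneous quadratic polynomial in $(\sqrt W,U)$, and its part in $U$ alone is $U'BU$. Completing the square in $U$ gives
\begin{equation}\label{h}
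\E\big[\e^{\ii\Phi(A)}\mid W\big]=D(B)^{-1/2}\e^{-Wh(A)},
\end{equation}
where $h$ is continuous, does not depend on $n$, and satisfies $h(0)=0$ and $h(-A)=\overline{h(A)}$. The left-hand side is bounded in $W$, so $\operatorname{Re}h\ge0$. The right-hand side of \eqref{bartlett} therefore equals
\[
D(B)^{-n/2}\big(1+2\tau^2h(A)\big)^{-n/2},
\]
which is the $n$th power of its value at $n=1$. For $n=1$ we have $(\sqrt W,G')'\eqd\operatorname{sign}(\xi_0)\,\xi$, so that $\Phi(A)\eqd\xi'A\xi$ and \eqref{bartlett} holds.
\end{proof}

Taking $B=0$ shows that $(Y'Y,\X'Y)$ is infinitely divisible. By relabelling, so is every row of $S$.

Now let $J\subset\{1,\dots,p\}$ have $q\ge1$ elements, and write $\|z\|_J^2:=z'V_J^{-1}z$. Given $Z_J=z\ne0$, the variable $W$ has the generalized inverse Gaussian density proportional to
\begin{equation}\label{gig}
w^{(n-q)/2-1}\exp\Big\{-\frac12\Big(\frac{\|z\|_J^2}{w}+\kappa w\Big)\Big\},\qquad \kappa:=\tau^{-2}+\|\gamma_J\|_J^2.
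\end{equation}
Moreover, $U_J=z/\sqrt W-\sqrt W\gamma_J$, and the rest of $U$ follows its Gaussian conditional law given $U_J$. This version of the conditional law of $(W,U)$ is weakly continuous in $z\neq0$. With it, define
\[
F_z(A):=D(B)^{(1-n)/2}\,\E\big[\e^{\ii\Phi(A)}\mid Z_J=z\big].
\]
For $u\in\R^J$ let $\mathcal H_u:=\{x\in\R^p: x_J\in\R u\}$.

\begin{Proposition}\label{pr:cond}
Let $L$ contain the forms $yx_j$, $j\in J$.
\begin{enumerate}
\item The number $n$ is admissible if and only if $F_z$ is a characteristic function on $L$ for every $z\ne0$.
\item Let $n$ be admissible. Suppose either that $u\ne0$ and $n<q$, or that $u=0$ and $y^2\in L$. Then there is a random vector $G_u$ with values in $\mathcal H_u$ such that $G_u'\Omega G_u$ has a chi-square law and
\begin{equation}\label{limit}
A=[b,t,B]\ \mapsto\ D(B)^{(1-n)/2}\,\E\e^{\ii G_u'BG_u}
\end{equation}
is a characteristic function on $L$.
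\end{enumerate}
\end{Proposition}

\begin{proof}
(i) By \eqref{bartlett}, $\varphi_n=\E F_{Z_J}$, which proves sufficiency. Conversely, let $\eta$ be a random linear functional on $L$ with $\E\e^{\ii\eta(A)}=\varphi_n(A)$, and put $\zeta:=(\eta(yx_j))_{j\in J}$. By \eqref{bartlett},
\[
\E\e^{\ii v'\zeta+\ii\eta(A)}=\E\big[\e^{\ii v'Z_J}F_{Z_J}(A)\big],\qquad v\in\R^J,\ A\in L.
\]
The case $A=0$ gives $\zeta\eqd Z_J$, a law with positive density. By uniqueness of Fourier transforms, for each $A$ we have $F_z(A)=\E[\e^{\ii\eta(A)}\mid\zeta=z]$ for almost every $z$. Hence, for any finitely many $A_k\in L$ and $\alpha_k\in\mathbb C$,
\[
\sum_{k,l}\alpha_k\bar\alpha_lF_z(A_k-A_l)\ge0
\]
for almost every $z$, and by continuity for every $z\ne0$. Since $F_z$ is continuous and $F_z(0)=1$, Bochner's theorem applies.

(ii) In the first case we may assume $\|u\|_J=1$. Condition on $Z_J=\epsilon u$. By \eqref{gig}, the variable $\epsilon^2/W$ has density proportional to
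\[
x^{(q-n)/2-1}\exp\{-(x+\kappa\epsilon^2/x)/2\}.
\]
As $n<q$, it converges in law to $\chi^2_{q-n}$ when $\epsilon\downarrow0$. Consequently $(W,Z,G)$ converges in law to $(0,0,G_u)$, where $(G_u)_J=(\chi^2_{q-n})^{1/2}u$ and the other coordinates follow the conditional law of $U$ given $U_J=(G_u)_J$. Thus \eqref{limit} is continuous and is the pointwise limit of $F_{\epsilon u}$, so it is a characteristic function. Since $U'\Omega U-\|U_J\|_J^2\eqd\chi^2_{p-q}$ independently of $U_J$, we also have $G_u'\Omega G_u\eqd\chi^2_{p-n}$.

In the second case, repeat the proof of (i) with $(W,Z_J)$ in place of $Z_J$. This pair has a positive density on $(0,\infty)\times\R^J$. Condition on $(W,Z_J)=(w,w\gamma_J)$, so that $U_J=0$, and let $w\downarrow0$. The limit $G_0$ has the law of $U$ given $U_J=0$, and $G_0'\Omega G_0\eqd\chi^2_{p-q}$.
\end{proof}

\section{Some auxiliary lemmas}\label{sec:aux}

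The first lemma turns Proposition~\ref{pr:cond} into an algebraic constraint. Note that $VB$ is similar to the symmetric matrix $V^{1/2}BV^{1/2}$.

\begin{Lemma}\label{lem:eigen}
Let the assumptions of Proposition~\ref{pr:cond}{\rm(ii)} hold with $n<1$, and let $[b,t,B]\in L$. Suppose that $\lambda$ is either the largest eigenvalue of $VB$ and positive, or the smallest and negative. Then $\mathcal H_u$ contains an eigenvector of $VB$ with eigenvalue $\lambda$.
\end{Lemma}

\begin{proof}
Changing the sign of the form if necessary, assume $\lambda>0$. If $\lambda_j$ are the eigenvalues of $VB$, then $s\mapsto D(sB)^{-(1-n)/2}$ is the characteristic function of a sum of independent variables $\lambda_j\chi^2_{1-n}$. Multiplying \eqref{limit} by it, we find that
\[
G_u'BG_u\eqd\eta+\lambda\chi^2_{1-n}
\]
for some real random variable $\eta$ independent of $\chi^2_{1-n}$. As $\E\exp\{\chi^2_{1-n}/2\}=\infty$, it follows that
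\begin{equation}\label{infinite}
\E\exp\{G_u'BG_u/(2\lambda)\}=\infty.
\end{equation}
The ratio $x'Bx/x'\Omega x$ has maximum $\lambda$, attained exactly at the eigenvectors in question. If $\mathcal H_u$ contains none of them, then $x'Bx\le\lambda_0\,x'\Omega x$ on $\mathcal H_u$ for some $\lambda_0\in(0,\lambda)$. Since $G_u'\Omega G_u$ is chi-square, this contradicts \eqref{infinite}.
\end{proof}

The next lemma is the source of the threshold $1-1/p$. When $\nu=1/2$ and $b=\kappa$, it reduces to the fact, due to \citet{Shuster}, that $R-2r\sqrt b\eqd\chi^2_1$.

\begin{Lemma}\label{lem:gig}
Let $\nu\ge1/2$ and $r,\kappa,b,k>0$. Let $W$ have density proportional to $w^{-\nu-1}\exp\{-(r^2/w+\kappa w)/2\}$ on $(0,\infty)$, and put $R:=bW+r^2/W$. Then $(1-2\ii s)^{k/2}\,\E\e^{\ii sR}$ is a characteristic function if and only if $k\le1$.
\end{Lemma}

\begin{proof}
The condition says that $R\eqd\eta+\chi^2_k$ with independent summands. The function $bw+r^2/w$ has minimum $x_0:=2r\sqrt b$, attained at $w_0:=r/\sqrt b$.

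\smallskip\noindent Step 1 (necessity). Since $\chi^2_k$ takes arbitrarily small values, $\eta\ge x_0$ almost surely. Hence
\[
\mathbb P(R\le x_0+\epsilon)\le\mathbb P(\chi_k^2\le\epsilon)=\mathcal O(\epsilon^{k/2}),\qquad\epsilon\downarrow0.
\]
On the other hand, $R\le x_0+\epsilon$ whenever $W$ lies in an interval around $w_0$ of length of order $\epsilon^{1/2}$. Therefore $k\le1$.

\smallskip\noindent Step 2 (sufficiency). It is enough to treat $k=1$. Put $\delta:=(b-\kappa)/2$ and
\[
\Lambda(s):=\int_0^\infty\e^{-s(bw+r^2/w)}\,w^{-\nu-1}\e^{\delta w}\dd w,\qquad s\ge1/2.
\]
Then $\E\e^{-sR}=\Lambda(s+1/2)/\Lambda(1/2)$ for $s\ge0$. By Tonelli's theorem,
\begin{equation}\label{abel}
\sqrt{\pi/s}\;\Lambda(s)=\int_{x_0}^\infty\e^{-sx}m(x)\dd x,\qquad
m(x):=\int_{bw+r^2/w<x}\frac{w^{-\nu-1}\e^{\delta w}\dd w}{\sqrt{x-bw-r^2/w}}.
\end{equation}
For $x=x_0\cosh\theta$, $\theta>0$, substitute $w=w_0v$ with $v=\cosh\theta+\sinh\theta\cos\phi$, $0<\phi<\pi$. Then
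\[
x-bw-\frac{r^2}{w}=\frac{x_0}{2v}\,\sinh^2\theta\,\sin^2\phi,\qquad |\mathrm dv|=\sinh\theta\,\sin\phi\dd\phi,
\]
and so, with a constant $C>0$ not depending on $x$,
\[
m(x)=C\int_0^\pi f(\cosh\theta+\sinh\theta\cos\phi)\dd\phi,\qquad f(v):=v^{-\nu-1/2}\e^{\delta w_0v}.
\]
Because $\nu\ge1/2$, the function $vf(v)$ is log-convex, and hence convex. By Lemma~\ref{lem:mean}, $m$ is nondecreasing on $(x_0,\infty)$. Extended by zero to the left, it defines a positive measure $\mathrm dm$ on $[x_0,\infty)$, and \eqref{abel} becomes
\[
\sqrt{\pi s}\;\Lambda(s)=\int\e^{-sx}\dd m(x).
\]
Thus $(1+2s)^{1/2}\,\E\e^{-sR}$, $s\ge0$, is the Laplace transform of the probability measure proportional to $\e^{-x/2}\dd m(x)$. We take this measure as the law of $\eta$.
\end{proof}

Call a function $\Psi$ an \emph{exponent} if $\e^{-a\Psi}$ is a characteristic function for all $a>0$. By Schoenberg's theorem \citep[see][]{BF}, a continuous $\Psi$ with $\Psi(0)=0$ and $\Psi(-t)=\overline{\Psi(t)}$ is an exponent if and only if
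\begin{equation}\label{schoenberg}
\sum_{k,l}\alpha_k\bar\alpha_l\Psi(t_k-t_l)\le0\quad\text{whenever}\quad\sum_k\alpha_k=0.
\end{equation}

\begin{Lemma}\label{lem:star}
Let $J,K\subset\{1,\dots,p\}$ be disjoint, with $V_{jk}=0$ for $j\in J$, $k\in K$. Let $T$ be a quadratic statistic involving only the predictors in $K$. Then {\rm(a)} and {\rm(b)} below are equivalent, and if $|J|\ge2$ they are also equivalent to {\rm(c)}:
\begin{itemize}
\item[\rm(a)] $(Y'Y,T)$ is infinitely divisible;
\item[\rm(b)] $(Y'Y,(\X'Y)_J,T)$ is infinitely divisible;
\item[\rm(c)] $((\X'Y)_J,T)$ is infinitely divisible.
\end{itemize}
\end{Lemma}

\begin{proof}
Take $n=1$, and let $B$ range over the span of the forms in $T$. Put $\psi(B):=\frac12\log D(B)$ and $h(B):=h([0,0,B])$, as in \eqref{h}. Given $\xi_0$, the vectors $\xi_J$ and $\xi_K$ are independent. Hence the statistic in (b) has characteristic function $\e^{-\Psi}$, where
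\begin{equation}\label{Psi}
\begin{split}
\Psi(b,t,B)&=\psi(B)+\tfrac12\log\big\{1+2\tau^2\big(g(b,t)+h(B)\big)\big\},\\
g(b,t)&:=-\ii b-\ii t'\gamma_J+\tfrac12t'V_Jt.
\end{split}
\end{equation}
Consider the statement $(*)$: both $\psi$ and $h$ are exponents. Under $(*)$, $g+h$ is an exponent, and so is the second term of $\Psi$, by subordination to a gamma process. Thus $(*)$ implies (b), which implies (a) and (c). It remains to derive $(*)$ from (c) and from (a).

\smallskip\noindent Step 1. Assume (c). Discarding coordinates, we may take $|J|=2$. Fix finitely many $B_k$ and $\alpha_k\in\mathbb C$ with $\sum_k\alpha_k=0$, and set
\[
P(t):=-\sum_{k,l}\alpha_k\bar\alpha_l\,\Psi(0,t,B_k-B_l),\qquad t\in\R^2.
\]
Apply \eqref{schoenberg} to the points $(t_j,B_k)$ with weights $d_j\alpha_k$, where the $t_j\in\R^2$ and $d_j\in\mathbb C$ are arbitrary. This shows that $P$ is positive definite. It is therefore the Fourier transform of a finite positive measure $\mu$. As $\|t\|\to\infty$,
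\[
\Psi(0,t,B)=\tfrac12\log\{1+2\tau^2g(0,t)\}+\psi(B)+\frac{h(B)}{1+t'V_Jt}+\mathcal O(\|t\|^{-3}).
\]
The first term does not contribute to $P$, because $\sum_k\alpha_k=0$. Hence
\[
P(t)=P_0+\frac{P_1}{1+t'V_Jt}+P_2(t),
\]
where $P_2$ is integrable on $\R^2$, and
\[
P_0:=-\sum_{k,l}\alpha_k\bar\alpha_l\,\psi(B_k-B_l),\qquad P_1:=-\sum_{k,l}\alpha_k\bar\alpha_l\,h(B_k-B_l)
\]
are real. Let $\zeta\eqd\N_2(0,V_J^{-1})$ and $\lambda\to\infty$. The density of $\lambda\zeta$ is uniformly $\mathcal O(\lambda^{-2})$, and $\E(1+\lambda^2\chi_2^2)^{-1}=\lambda^{-2}\log\lambda+\mathcal O(\lambda^{-2})$. Therefore
\[
\int\e^{-\lambda^2\|z\|_J^2/2}\,\mu(\mathrm dz)=\E P(\lambda\zeta)=P_0+P_1\frac{\log\lambda}{\lambda^2}+\mathcal O(\lambda^{-2}).
\]
The left-hand side is nonnegative and nonincreasing in $\lambda$. This forces $P_0\ge0$ and $P_1\ge0$, which is $(*)$ by \eqref{schoenberg}.

\smallskip\noindent Step 2. Assume (a). For any $m$, the vector $(\xi_0^2,T)$ is distributed as a sum of $m$ i.i.d.\ vectors $(w_i,T_i)$, and necessarily $w_i\ge0$. Let $\zeta,\zeta_1,\dots,\zeta_m$ be standard normal vectors in $\R^2$, independent of each other and of everything else. Then
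\[
(\xi_0\zeta,T)\eqd\sum_{i=1}^m(\sqrt{w_i}\,\zeta_i,T_i),
\]
so $(\xi_0\zeta,T)$ is infinitely divisible. Its exponent is \eqref{Psi} with $b=0$, $\gamma_J=0$, $V_J=I_2$ and the same $\psi$ and $h$. Step 1 now gives $(*)$.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{th:1}]
Here $L=\{[sb,t,sB]:s\in\R,\ t\in\R^p\}$, and we take $J=\{1,\dots,p\}$. For $n\ge1$, the factor $D(sB)^{(1-n)/2}$ in \eqref{bartlett} is the characteristic function of a linear combination of independent $\chi^2_{n-1}$ variables. Hence every $n\ge1$ is admissible, and it remains to consider $n<1$.

First, suppose that some $n<1$ is admissible and $B\ne0$. Then $VB$ has an eigenvalue $\lambda$ as in Lemma~\ref{lem:eigen}. Since $\mathcal H_u=\R u$, the lemma gives $VBu=\lambda u$ for every $u\ne0$. Thus $B=\lambda\Omega$. This proves the third case of \eqref{trichotomy}.

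Second, let $B=a\Omega$ with $ab\le0$. For $A=[sb,t,sa\Omega]$,
\[
\Gamma^{-1}-2\ii A=\begin{pmatrix}\sigma^{-2}-2\ii sb&-(\Omega\gamma+\ii t)'\\ -(\Omega\gamma+\ii t)&(1-2\ii sa)\Omega\end{pmatrix}.
\]
Taking the Schur complement and using $\sigma^{-2}-\gamma'\Omega\gamma=\tau^{-2}$, we obtain
\[
\det(I-2\ii\Gamma A)=(1-2\ii sa)^{p-1}\Big[1-2\ii\tau^2\big(\gamma't+(b+a\sigma^{-2})s\big)+\tau^2\big(t'Vt-4abs^2\big)\Big].
\]
For every $n>0$, the power $-n/2$ of this expression is the characteristic function of the right-hand side of \eqref{repr}. This proves the first case and \eqref{repr}.

Next, let $B=a\Omega$ with $ab>0$. After dividing the statistic by $a$, we may assume $a=1$ and $b>0$. With $r^2:=z'\Omega z$ we have $G'\Omega G=r^2/W$ on $\{Z=z\}$, so that
\[
F_z([sb,t,s\Omega])=\e^{\ii t'z}\,(1-2\ii s)^{p(1-n)/2}\,\E\big[\e^{\ii s(bW+r^2/W)}\mid Z=z\big].
\]
By \eqref{gig}, Lemma~\ref{lem:gig} applies with $k=p(1-n)$ and $\nu=(p-n)/2$. Indeed, $\nu>1/2$ because $p\ge2$ and $n<1$. By Proposition~\ref{pr:cond}(i), $n$ is admissible if and only if $p(1-n)\le1$. This proves the second case.

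Finally, suppose that some $n<1$ is admissible for $(\X'Y,Q_{B_1,b_1},Q_{B_2,b_2})$. By the first part of the proof, $B_1$ and $B_2$ are multiples of $\Omega$. By linear independence, the corresponding space $L$ contains both $y^2$ and $x'\Omega x$. Lemma~\ref{lem:eigen} with $u=0$ and $B=\Omega$ then gives an eigenvector in $\mathcal H_0=\{0\}$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
(i) Suppose that some $n<1$ is admissible. A component with at least two edges contains two edges with a common index. Relabel this index as $0$, so that $V_{jk}=\Cov(\xi_j,\xi_k\mid\xi_0)$. We claim that
\begin{equation}\label{claim}
V_{jk}=V_{jl}=0\quad\text{whenever}\quad\{0,j\},\{k,l\}\in E,\quad j,k,l\ne0.
\end{equation}
Let $B$ be the matrix of the form $x_kx_l$. By Sylvester's law of inertia, $VB$ has one positive eigenvalue, one negative eigenvalue if $k\ne l$, and no other nonzero eigenvalues, counting multiplicities. Let $x$ be an eigenvector for one of them. It is unique up to a scalar.

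Besides $\{0,j\}$, there is another edge at $0$. If it is the loop, Lemma~\ref{lem:eigen} with $J=\{j\}$ and $u=0$ gives $x_j=0$. If it is $\{0,j'\}$, the lemma with $J=\{j,j'\}$ gives $x_J\in\R u$ for every nonzero $u\in\R^2$, and again $x_j=0$. These eigenvectors span the range of $VB$, which contains the columns $k$ and $l$ of $V$. This proves \eqref{claim}.

Since $V_{jj}>0$, \eqref{claim} shows that an edge avoiding $0$ contains no neighbour of $0$. The component is therefore a star with centre $0$, and \eqref{claim} is condition (B) for this star.

(ii) Choose a star and relabel its centre as $0$. Let $J$ be its set of leaves, $K$ the set of indices of the other components, and $T$ the vector of their entries. By (B), Lemma~\ref{lem:star} applies. If the star has a loop, $S_E$ is the statistic in (b). Otherwise $|J|\ge2$ and $S_E$ is the statistic in (c). In both cases, replacing the star with the loop at $0$ does not affect infinite divisibility. The new set still satisfies (A) and (B), so the remaining stars can be replaced one at a time.

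(iii) Here $S_{E^*}=(S_{cc})_{c\in N}$, and the assertion follows from (i), (ii) and the Griffiths--Bapat criterion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:3}]
If $n=1$ or $n-1\in\A_V(T)$, both factors in \eqref{bartlett} are characteristic functions, so $n\in\A(Y'Y,\X'Y,T)\subset\A(\X'Y,T)$.

Conversely, let $n\in\A(\X'Y,T)$. If $n\ge p$, then $n-1\in\A_V(T)$ by \eqref{gindikin} for $p\times p$ matrices. If $n<p$, apply Proposition~\ref{pr:cond}(ii) with $J=\{1,\dots,p\}$ and the given $u$. Then $G_u'BG_u=0$ for all $B$ in the span of the $B_k$, so $D(B)^{-(n-1)/2}$ is a characteristic function on this span. As $|D(B)|>1$ for $B\ne0$, we must have $n\ge1$. Hence $n=1$ or $n-1\in\A_V(T)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:off}]
Relabel so that $S_{pp}$ is omitted, and use induction on $p$. For $p=1$ the entries lie in one row, and $\A(S_E)=(0,\infty)$. For $p\ge2$, let $T$ consist of the entries of $E$ that lie in $\X'\X$. Their forms all vanish at $u=(0,\dots,0,1)'$, and $\A_V(T)=\mathbb N\cup(p-2,\infty)$ by the induction hypothesis. Theorem~\ref{th:3} completes the step.
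\end{proof}

\section{Approximate sparsity: an example}\label{sec:example}

We now take the Kac--Murdock--Szeg\H{o} (KMS) covariance and the coefficients studied by \citet{JL}:
\begin{equation}\label{kms}
\Sigma=(\rho^{|j-k|})_{j,k=1}^p,\qquad\beta_j=j^{-1},
\end{equation}
with $0<\rho<1$ and $p\ge3$. The exceptional form of Theorem~\ref{th:1} is then
\[
x'\Omega x=x_1^2+\frac1{1-\rho^2}\sum_{j=2}^p(x_j-\rho x_{j-1})^2+\frac1{\sigma^2}\Big(\sum_{j=1}^p\frac{x_j}{j}\Big)^2.
\]
Since no coefficient vanishes, $\Omega$ is not banded: $\Omega_{1p}=1/(p\sigma^2)$. Hence $\A(\X'Y,Q_{B,b})=[1,\infty)$ for every $B\ne0$ with $B_{1p}=0$, in particular for $B=I_p$ and $B=\Sigma^{-1}$. By contrast, when $\beta=0$ the statistic $(\X'Y,\tr(\Sigma^{-1}\X'\X))$ is infinitely divisible.

For Theorem~\ref{th:2} we need the partial covariances. For $1\le j,k,c\le p$,
\begin{align}
\Cov(\xi_j,\xi_k\mid\xi_c)&=\rho^{|j-k|}-\rho^{|j-c|+|k-c|},\label{pc1}\\
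\Cov(\xi_j,\xi_0\mid\xi_c)&=\sum_{l=1}^pl^{-1}\Cov(\xi_j,\xi_l\mid\xi_c),\label{pc2}\\
\Cov(\xi_j,\xi_k\mid\xi_0)&=\rho^{|j-k|}-\frac{(\Sigma\beta)_j(\Sigma\beta)_k}{\beta'\Sigma\beta+\sigma^2}.\label{pc3}
\end{align}
Expression \eqref{pc1} is nonnegative, and vanishes exactly when $c$ lies between $j$ and $k$, endpoints included. Consequently \eqref{pc2} is positive for $j\ne c$. Expression \eqref{pc3} is strictly increasing in $\sigma^2$, so it is nonzero for all $j,k$ unless $\sigma^2$ belongs to a finite set. For $1\le l\le m\le p$ define
\[
E_{l,m}:=\big\{\{j,l\}:1\le j<l\big\}\cup\big\{\{j,j\}:l\le j\le m\big\}\cup\big\{\{m,j\}:m<j\le p\big\}.
\]

\begin{Corollary}
Assume \eqref{model} and \eqref{kms}, with $\sigma^2$ outside this finite set.
\begin{enumerate}
\item Let the index $0$ occur in $E$, and let two entries of $E$ share an index. Then $S_E$ is infinitely divisible if and only if all its entries lie in one row of $S$.
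\item Let the index $0$ not occur in $E$, and let no off-diagonal entry be isolated. Then $S_E$ is infinitely divisible if and only if $E\subset E_{l,m}$ for some $l\le m$.
\end{enumerate}
In both cases, if the stated condition fails, then no $n<1$ is admissible.
\end{Corollary}

\begin{proof}
Suppose that some $n<1$ is admissible, so that (A) and (B) hold.

(i) The set $E$ contains a star. If there is another component, then $0$ is the centre of the star, one of its leaves, or an index of another component. The first possibility contradicts (B) by \eqref{pc3}, and the other two contradict it by \eqref{pc2}. Hence $E$ is a single star. Conversely, rows are infinitely divisible.

(ii) If $E$ is a single star, take $l=m$ to be its centre. Otherwise, by \eqref{pc1}, (B) says that each star has all its leaves on one side of its centre and all other components on the opposite side. This gives $E\subset E_{l,m}$ for some $l\le m$. Conversely, such a set satisfies (A) and (B). It also satisfies \eqref{GB}, because $(\xi_c)_{c\in N}$ is a Gaussian Markov chain with positive correlations, so that $(\Gamma_N)^{-1}$ is tridiagonal with nonpositive off-diagonal entries.
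\end{proof}

\appendix
\section{Appendix}\label{app}
\subsection{A technical lemma}

The following lemma expresses the monotonicity of circular means of a subharmonic function on the hyperbolic plane. We give a direct proof.

\begin{Lemma}\label{lem:mean}
Let $f\in C^2(0,\infty)$ be such that $vf(v)$ is convex. Then
\[
M(\theta):=\int_0^\pi f(\cosh\theta+\sinh\theta\cos\phi)\dd\phi
\]
is nondecreasing on $[0,\infty)$.
\end{Lemma}

\begin{proof}
Put $v:=\cosh\theta+\sinh\theta\cos\phi$ and $\mathcal D:=\partial_\theta^2+\coth\theta\,\partial_\theta+(\sinh\theta)^{-2}\partial_\phi^2$. Differentiation gives
\[
(\partial_\theta v)^2+\frac{(\partial_\phi v)^2}{\sinh^2\theta}=v^2,\qquad\mathcal Dv=2v.
\]
Hence
\[
\mathcal D[f(v)]=v^2f''(v)+2vf'(v)=v\,(vf(v))''\ge0.
\]
Integrate over $\phi\in[0,\pi]$. The term with $\partial_\phi^2$ drops out, because $\partial_\phi v=0$ at both endpoints. We obtain $(\sinh\theta\,M'(\theta))'\ge0$ for $\theta>0$. As $\sinh\theta\,M'(\theta)$ vanishes at $\theta=0$, it follows that $M'\ge0$.
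\end{proof}

\end{document}
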